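# Sharp Learning-Rate Thresholds for Delay-Tolerant Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The OLCO₃ framework hides communication behind $s$ rounds of $p$ local SGD steps. Its analysis for $L$-smooth losses requires a learning rate $\eta=O(1/(Lsp))$. We determine how far this condition can be relaxed, for constant learning rates without momentum. On non-convex losses it is optimal up to a constant. On convex losses the worst-case stability threshold depends on the variant:

- $\Theta(1/(Lp\,s^{1/3}))$ without compression, for $p\ge3$;
- $\Theta(1/(Lp\,s^{1/2}))$ with fresh error feedback (OLCO₃-TC);
- $\Theta(1/(Lp\,s))$ with stale error feedback (OLCO₃-VQ).

The last two are worst cases over $\delta$-approximate compressors, for fixed $\delta<1$. Below each threshold we prove convergence to a noise floor. Above it we prove exponential divergence with identically distributed workers, arbitrarily small noise, and a loss of condition number at most 2. Divergence is almost sure in the first and third cases and has positive probability in the second.

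## 1 Introduction

Workers connected by slow links can keep computing while their messages travel. The paper *Delay-Tolerant Local SGD for Efficient Distributed Training* [1] combines this overlap with local steps and compression. Its framework, OLCO₃, gives each worker a global model that is $s$ rounds old, and the worker corrects that model with its own last $s$ updates.

All four theorems of [1] require $\eta=O(1/(Lsp))$, the same restriction that uncorrected delayed SGD needs. They therefore leave two questions open. Does the correction allow larger learning rates? Is the delay $sp$ the quantity that governs stability? Table 1 answers both.

Table 1: Stability thresholds for $\eta Lp$, up to constants that depend only on $\delta$. Stability is defined in Section 4.

| Losses | Variant | Allowed in [1] | Threshold | Example above the threshold |
|---|---|---|---|---|
| Convex | No compression, $p\ge3$ | $s^{-1}$ | $s^{-1/3}$ | Diverges almost surely |
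| Convex | OLCO₃-TC, $\delta<1$ | $s^{-1}$ | $s^{-1/2}$ | Diverges with positive probability |
| Convex | OLCO₃-VQ, $\delta<1$ | $s^{-1}$ | $s^{-1}$ | Diverges almost surely |
| Non-convex | All | $s^{-1}$ | $s^{-1}$ | Error does not vanish with the noise |

One mechanism explains the convex exponents. The correction becomes unstable when a round rotates the disagreement between workers by an angle of order $1/s$. Write $h=\eta Lp$. Local steps alone can produce a rotation of order $h^3$. Fresh compression errors raise this to $h^2$, and stale errors act already at order $h$.

Our contributions are the following.

- We prove a convergence bound up to the thresholds of Table 1, without assuming bounded gradients.
- We construct matching examples in dimension at most five. The main one is a nearly quadratic loss whose gradient steps rotate the whole plane.
- We separate the two variants of [1]: on convex losses, using stale compression errors lowers the threshold by a factor $\Theta(\sqrt s)$.

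## 2 Backgrounds & Related Works

**OLCO₃.** There are $K$ workers minimizing $f=\frac1K\sum_k f_k$ from a common point $x_0$, and $s,p\ge1$. We stack their vectors and use the inner product $\langle X,Y\rangle=\frac1K\sum_k\langle x^k,y^k\rangle$, with norm $|\cdot|$. The projection $P$ replaces each component by the average, and $Q=I-P$. Maps on $\mathbb R^d$ act componentwise. Updates and errors with negative indices are zero.

In round $n\ge0$ the workers start at $X_n$, take $p$ SGD steps, and reach $X_n-V_n$. Without compression,

$$X_n=x_0-\sum_{j<n-s}PV_j-\sum_{i=1}^sV_{n-i}.\tag{1}$$

With a compressor $\mathcal C$, they send $\mathcal C(\Delta_n)$ and store $e_n=\Delta_n-\mathcal C(\Delta_n)$. OLCO₃-TC uses

$$\Delta_n=V_n+e_{n-1},\qquad X_n=x_0-\sum_{j<n-s}\mathcal C(\hat\Delta_j)-\sum_{i=1}^s\mathcal C(\Delta_{n-i}),\tag{2}$$

where the server forms $\hat\Delta_n=P\mathcal C(\Delta_n)+\hat e_{n-1}$ and $\hat e_n=\hat\Delta_n-\mathcal C(\hat\Delta_n)$. OLCO₃-VQ uses

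$$\Delta_n=V_n+e_{n-s-1},\qquad X_n=x_0-\sum_{j<n-s}P\mathcal C(\Delta_j)-\sum_{i=1}^s\Delta_{n-i}.\tag{3}$$

These are Algorithm 1 of [1] with zero momentum. Both reduce to (1) when $\mathcal C=I$.

**Overlapped Local SGD.** CoCoD-SGD [2] is (1) with $s=1$, and Delayed Gradient Averaging [3] uses the same kind of correction for longer delays. Recent non-convex analyses of overlapped methods [4, 5, 6] keep $\eta L$ below the reciprocal of the number of overlapped steps. For uncorrected delays, tight rates on quadratics are known [7], and [8] analyzes delay and compression through error feedback. Qin et al. [9] show that non-convex Local SGD can require $\eta=O(1/(Lp))$. We know of no earlier result giving the exponents $1/3$ or $1/2$ for (1) or (2).

**Non-Conservative Updates.** Charles and Rush [10] observed that the update made by several gradient steps need not be a gradient field. We find the order of this defect. Our approximate potential is related to the modified loss of backward error analysis [11], but needs no regularity of the Hessian. Frequency-domain methods and cyclic counterexamples have been used for momentum methods [12, 13]. Our stability and instability functionals follow the classical ideas of Popov and Chetaev.

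**Challenges.** The usual proof bounds worker drift by adding up $sp$ steps, which loses control once $\eta Lsp$ is large. A longer stability range must therefore come from cancellation. In the other direction, a matching example must make a third-order effect dominate. Its lower-order fluctuations have to cancel from every starting point, because noise moves the workers off any chosen orbit.

## 3 The Proposed Constructions

Write $\Phi=I-\eta\nabla f$, $G_j=I-\Phi^j$ and $G=G_p$. Thus $G(x)$ is the noiseless update of one round. Let $h=\eta Lp$ and $f_*=\inf f$.

### 3.1 An Approximate Potential for One Round

**Motivation.** If $G$ were a gradient, its potential would combine with the squared norms of the pending updates to give a decreasing energy. The next lemma shows that $G$ is a gradient up to a relative error $O(h^2)$.

**Lemma 1.** *Let $f$ be $L$-smooth and bounded below, and let $h\le1/10$. There is a function $\Psi$ with $0\le\Psi\le2\eta p(f-f_*)$ such that, for all $x,d$,*

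$$\Psi(x+d)-\Psi(x)\le\langle G(x),d\rangle+12h^2|G(x)||d|+2h|d|^2.$$

### 3.2 A Spiral Loss

**Motivation.** Identify $\mathbb R^2$ with $\mathbb C$, and suppose that $\Phi^p(u)=qu$. By (1), the disagreement $QX_n$ then has characteristic equation

$$1+(1-q)S(z)=0,\qquad S(z)=\sum_{j=1}^sz^{-j}.\tag{4}$$

**Lemma 2.** *Let $\Sigma=\{q:\ 0<|q|<1,\ \frac{\pi}{s+1}<\arg q<\frac{3\pi}{2(s+1)}\}$. For $q\in\Sigma$, equation (4) has no root on the unit circle and at least one root outside it.*

**Rotation.** A quadratic loss cannot produce a non-real $q$, so we add a spiral ripple. For integers $\ell,m\ge3$ and $0<\epsilon\le1$, set $\alpha=2\pi/\ell$ and $\lambda=1-e^{-\alpha/m}$. Define $\psi(0)=0$ and

$$\psi(u)=|u|^2\Big[\frac\lambda2+(1-\lambda)\frac{\epsilon\alpha}{2m^3}\cos\varphi(u)\Big],\qquad\varphi(u)=m(\arg u+\log|u|).$$

In $\ell$ steps a point crosses one wavelength, so the first-order effect of the ripple cancels. However, the point lingers where the ripple pushes outward, and there the sideways force is counterclockwise. This leaves a net rotation, as in the Stokes drift of water waves.

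**Lemma 3.** *There are absolute constants $\epsilon_0\in(0,1]$ and $m_0$ such that, for $\epsilon\le\epsilon_0$, $m\ge m_0$ and $u\ne0$, the Hessian $\nabla^2\psi(u)$ is within $\lambda/4$ of $\lambda I$, and*

$$(I-\nabla\psi)^\ell(u)=u\exp\Big(-\frac{2\pi}m+c_\ell\frac{\epsilon^2}{m^3}\big(1+i+O(1/m)\big)\Big).$$

*Here $c_\ell=\frac\pi4\alpha\cot\frac\alpha2\in[0.9,1.6]$, and the implied constant is absolute.*

## 4 Theoretical Results

Lemmas 1–3 are proved in Appendix A, and Theorems 1–5 in Appendices B–F.

**Assumption 1.** *The losses are $L$-smooth and $f_*>-\infty$. For some $\rho\in[0,L]$, the function $f+\frac\rho2|\cdot|^2$ is convex.*

The case $\rho=0$ is convexity, while $\rho=L$ imposes nothing beyond smoothness.

**Assumption 2.** *Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$. Also $|\nabla f_k-\nabla f|\le\kappa$ everywhere.*

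**Assumption 3.** *For some $\delta\in(0,1]$ and all $v$, $|\mathcal C(v)-v|^2\le(1-\delta)|v|^2$.*

Let $\bar x_t$ be the average model at iteration $t$. We use the error measure of [1],

$$\mathcal E_T=\frac1T\sum_{t<T}|\nabla f(\bar x_t)|^2.$$

Fix a variant and $L,\rho,s,p,\delta$. We call $\eta$ **stable** if there is a finite $A$ such that $\limsup_T\mathbb E\,\mathcal E_T\le A(\sigma^2+\kappa^2)$ on every instance satisfying Assumptions 1–3. A run **diverges exponentially** if $\liminf_T\frac1T\log\mathcal E_T>0$.

### 4.1 Stability

Let $\gamma=\sqrt{1-\delta}/(1-\sqrt{1-\delta})$. Set $\Lambda=0$ for (1), $\Lambda=\gamma(3+2\gamma)$ for (2), and $\Lambda=(s+1)\gamma$ for (3).

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1–3 hold and*

$$h^3s\le c,\qquad\eta\rho sp\le c,\qquad\Lambda h(1+hs)\le c.$$

*Then, for every positive multiple $T$ of $p$,*

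$$\mathbb E\,\mathcal E_T\le C(1+hs)^2\mathcal B,\qquad\mathcal B=\frac{f(x_0)-f_*}{\eta T}+\frac{\sigma^2}p+\kappa^2.\tag{5}$$

*If $f$ is also $\mu$-strongly convex, then*

$$\frac1T\sum_{t<T}\mathbb E[f(\bar x_t)-f_*]\le C\Big(\frac1\mu+\frac{(1+hs)^2}L\Big)\mathcal B.\tag{6}$$

Theorem 1 is intended for large learning rates. Its noise term does not vanish as $\eta\to0$, so it does not replace the linear-speedup bounds of [1].

### 4.2 Divergence

In Theorems 2–4, $K\ge2$, $s\ge1$ and $\sigma>0$ are arbitrary. A *benign loss* is an $L$-smooth, strongly convex loss shared by all workers, with condition number at most 2. The examples may depend on the parameters.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $p\ge3$ and $h\ge Cs^{-1/3}$, there is a benign loss on $\mathbb R^3$ on which (1) diverges exponentially almost surely. This holds from every $x_0$, under additive isotropic Gaussian gradient noise of variance $\sigma^2$.*

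**Theorem 3.** *For each $\delta<1$ there is $C_\delta$ with the following property. If $p\ge1$ and $h\ge C_\delta s^{-1/2}$, there is an instance of Assumptions 1–3, with a benign loss in dimension at most five, on which OLCO₃-TC diverges exponentially with positive probability.*

**Theorem 4.** *For each $\delta<1$ there is $C_\delta$ with the following property. If $p\ge1$ and $h\ge C_\delta s^{-1}$, the conclusion of Theorem 2 holds for OLCO₃-VQ with some linear compressor satisfying Assumption 3.*

A linear compressor has the commutativity property that [1] uses for OLCO₃-VQ. Benign losses have unbounded gradients, so they fall outside the bounded-gradient assumption of [1]. The next example satisfies that assumption too.

**Theorem 5.** *Let $0<\rho\le L$ and $\eta\rho sp\ge16$. There are $c_0>0$ and a bounded, $\rho$-smooth loss on $\mathbb R^2$ with bounded gradient such that the following holds. For every $\sigma>0$, some unbiased oracle of variance at most $\sigma^2$ makes (1), with two identically distributed workers and $x_0=0$, satisfy $\liminf_T\mathbb E\,\mathcal E_T\ge c_0$.*

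For $\delta=1$ and $\kappa=0$, the bounds of [1] tend to zero as $T\to\infty$ and $\sigma\to0$. Theorem 5 with $\rho=L$ therefore shows that the learning-rate condition in Theorems 1 and 2 of [1] is optimal up to a constant.

The identity is an admissible compressor for every $\delta$, so Theorems 1–5 give the following.

**Corollary 1.** *Let $a=1/3$ for (1) with $p\ge3$. For fixed $\delta<1$, let $a=1/2$ for OLCO₃-TC and $a=1$ for OLCO₃-VQ. Put*

$$\eta_*=\min\Big\{\frac1{Lp\,s^a},\ \frac1{\rho sp}\Big\}.$$

*Every $\eta\le c_\delta\eta_*$ is stable, and no $\eta\ge C_\delta\eta_*$ is stable.*

Thus, on convex losses at a given small $h$, the three variants tolerate staleness of order $h^{-3}$, $h^{-2}$ and $h^{-1}$.

The larger range also speeds up ill-conditioned problems until they reach the noise floor. Suppose $L/\mu\ge s^{2-2a}$, and take $\eta=c_\delta/(Lps^a)$. The part of (6) that depends on $T$ is then

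$$O_\delta\Big(\frac L\mu\cdot\frac{p\,s^a}T\,(f(x_0)-f_*)\Big).$$

On $f(x)=\mu x^2/2$, without noise or compression, the left side of (6) is asymptotically at least $(f(x_0)-f_*)/(2\mu\eta T)$. So no stable learning rate improves this term beyond a constant. Every learning rate allowed in [1] is worse by a factor $\Omega(s^{1-a})$.

## 5 Conclusion

The delay $sp$ determines the stability threshold of OLCO₃ on non-convex losses. On convex losses, staleness enters with exponent $1/3$, $1/2$ or $1$, depending on how compression is handled. We have not determined the threshold with momentum, for particular compressors such as sign quantization, or for (1) with $p\le2$.

## A Basic Lemmas

**Proof of Lemma 1.** Put $x_j=\Phi^j(x)$ and $g_j=\eta\nabla f(x_j)$, so that $G_j=\sum_{i<j}g_i$. The map $\Phi$ is $(1+\eta L)$-Lipschitz, and $|g_{j+1}-g_j|\le\eta L|g_j|$. Hence, for $j\le p$,

$$\operatorname{Lip}(G_j)\le2h,\quad|g_j-g_0|\le2h|g_0|,\quad|G_j-jg_0|\le2hj|g_0|,\quad|G|\ge\tfrac p2|g_0|.\tag{7}$$

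Define

$$\Psi(x)=\sum_{j=0}^{p-1}\Big[\eta(f(x_j)-f_*)+\langle g_0,G_j\rangle-\frac j2|g_0|^2\Big].$$

Each summand is nonnegative by (7). The upper bound follows from $f(x_j)\le f(x)$ and $\sum_j\langle g_0,G_j\rangle\le p^2|g_0|^2\le2h\eta p(f(x)-f_*)$.

Along a segment with velocity $d$, all these functions are Lipschitz. Differentiating almost everywhere, with $\dot x_j=d-\dot G_j$, gives

$$\dot\Psi=\langle G,d\rangle+\sum_{j<p}\big[\langle g_0-g_j,\dot G_j\rangle+\langle\dot g_0,G_j-jg_0\rangle\big].$$

By (7), the sum is at most $6h^2p|g_0||d|\le12h^2|G||d|$. Integrate along the segment and use $\operatorname{Lip}(G)\le2h$. ∎

**Proof of Lemma 2.** Put $\Gamma=1+1/S$, so that (4) reads $q=\Gamma(z)$. We have $\Gamma(1)=1+1/s$ and

$$\Gamma(e^{2i\phi})=e^{i\phi}\,\frac{\sin((s+1)\phi)}{\sin(s\phi)},\qquad0<\phi<\pi.\tag{8}$$

Suppose this value lies in $\Sigma$. Then the ratio is in $(0,1)$ and $\pi<(s+1)\phi<3\pi/2$. Positivity of the ratio forces $s\phi>\pi$. Since $|\sin|$ increases on $(\pi,3\pi/2)$, the ratio then exceeds 1, a contradiction.

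Multiplying (4) by $z^s$ gives a monic polynomial. As $\Sigma$ is connected, the number of roots outside the unit circle is constant on $\Sigma$. At $q=0$, the point $\zeta=e^{2\pi i/(s+1)}$ is a simple root. The identity $z^{s+1}-1=q(z^s-1)$ shows that it moves to

$$z=\zeta\Big(1+\frac{q(\zeta^{-1}-1)}{s+1}+O(|q|^2)\Big).$$

On $\Sigma$ we have $\operatorname{Re}[q(\zeta^{-1}-1)]=2|q|\sin\frac\pi{s+1}\sin(\arg q-\frac\pi{s+1})>0$. So $|z|>1$ for small $q$ on any fixed ray in $\Sigma$. ∎

**Proof of Lemma 3.** Let $\nu=\epsilon\alpha/(2m^3)$. The Hessian of $|u|^2\cos\varphi$ is $O(m^2)$, and $\nu m^2=O(\epsilon\lambda)$. This proves the first claim. In polar coordinates,

$$u-\nabla\psi(u)=(1-\lambda)u\,(1+\nu A(\varphi)),\qquad A(\varphi)=m(1+i)\sin\varphi-2\cos\varphi.\tag{9}$$

Taking logarithms, the phases of successive iterates satisfy

$$\varphi_{j+1}=\varphi_j-\alpha+\frac{\epsilon\alpha}m\big(\sin\varphi_j+O(1/m)\big).$$

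Put $\phi_j=\varphi_0-j\alpha$ and $d_j=\varphi_j-\phi_j$. Since $\ell\alpha=2\pi$, we have $d_j=O(\epsilon/m)$ for $j\le\ell$. Substituting this back gives

$$d_j=\frac{\epsilon\alpha}m\sum_{k<j}\sin\phi_k+O(\epsilon/m^2),\qquad\sum_{k<j}\sin\phi_k=\frac{\cos(\phi_j+\frac\alpha2)-\cos(\phi_0+\frac\alpha2)}{2\sin\frac\alpha2}.$$

Because $\ell\ge3$, both $\sum_{j<\ell}e^{i\phi_j}$ and $\sum_{j<\ell}e^{2i\phi_j}$ vanish. Therefore

$$\sum_{j<\ell}A(\phi_j)=0,\qquad\sum_{j<\ell}\cos\phi_j\sum_{k<j}\sin\phi_k=\frac\ell4\cot\frac\alpha2.$$

Taylor expansion now yields

$$\sum_{j<\ell}A(\varphi_j)=m(1+i)\sum_{j<\ell}d_j\cos\phi_j+O\Big(\frac{\ell\epsilon}m\Big)=(1+i)\frac{\pi\epsilon}2\cot\frac\alpha2+O\Big(\frac{\ell\epsilon}m\Big).$$

Also $\sum_{j<\ell}\nu^2|A(\varphi_j)|^2=O(\epsilon^2/m^4)$. Hence

$$\sum_{j<\ell}\log(1+\nu A(\varphi_j))=(1+i)c_\ell\frac{\epsilon^2}{m^3}+O\Big(\frac{\epsilon^2}{m^4}\Big).$$

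Together with $(1-\lambda)^\ell=e^{-2\pi/m}$, this proves the lemma. ∎

## B Proof of Theorem 1

Let $N=T/p$. For a sequence $V$, write $\|V\|^2=\sum_{0\le n<N}|V_n|^2$. In this appendix $C$ denotes absolute constants, and $c$ is small enough that $h\le1/10$ and $\eta\rho sp\le1/12$.

**Lemma 4.** *For all $x,y$,*

$$\langle G(x)-G(y),x-y\rangle+3\eta\rho p|x-y|^2\ge\frac1{4h}|G(x)-G(y)|^2.$$

*Proof.* Let $a_j=\Phi^j(x)-\Phi^j(y)$, $b_j=a_j-a_{j+1}$ and $b=\sum_{j<p}b_j$. Cocoercivity of the gradient of the convex, $2L$-smooth function $f+\frac\rho2|\cdot|^2$ gives

$$\langle b_j,a_j\rangle\ge\frac{|b_j|^2}{4\eta L}-\frac32\eta\rho|a_j|^2.$$

Insert this into the identity $\langle b,a_0\rangle=\sum_j\langle b_j,a_j\rangle+\frac12|b|^2-\frac12\sum_j|b_j|^2$. Then use $|a_j|^2\le2|a_0|^2$ and $\sum_j|b_j|^2\ge|b|^2/p$. ∎

Let $\Xi_n$ be any sequence, and let $Y_n$ follow (1) with $V_n=G(Y_n)+\Xi_n$. Define

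$$U_n=QY_n,\qquad Z_n=G(Y_n)-G(PY_n),\qquad I_n=\langle Z_n,U_n\rangle+3\eta\rho p|U_n|^2.$$

Lemma 4 gives $|Z_n|^2\le4hI_n$. Put $R^2=\eta p(f(x_0)-f_*)+\|\Xi\|^2$.

**Lemma 5.** *If $h^3s\le c$ and $\eta\rho sp\le c$, then*

$$\|PV\|\le CR,\qquad\|V\|^2+h\sum_{n<N}I_n\le C(1+hs)^2R^2.$$

*Proof.* **Step 1: energy.** Let $W_n=QV_n$ and $D_n=Y_{n+1}-Y_n=-PV_n-W_n+W_{n-s}$. Then

$$\langle V_n,D_n\rangle=-|PD_n|^2-\tfrac12|QD_n|^2-\tfrac12|W_n|^2+\tfrac12|W_{n-s}|^2.$$

Define $H_n=\frac1K\sum_k\Psi(y_n^k)+\frac12\sum_{i=1}^s|W_{n-i}|^2$. Lemma 1 and Young's inequality give

$$H_{n+1}-H_n\le-\tfrac14|D_n|^2+C|\Xi_n|^2+Ch^4|V_n|^2.$$

Summing over $n<N$,

$$\|D\|^2+\sum_{i=1}^s|W_{N-i}|^2\le C(R^2+h^4\|V\|^2).\tag{10}$$

**Step 2: disagreement.** Since $U_n=-\sum_{j=n-s}^{n-1}W_j$,

$$|U_n|^2+\sum_{j=n-s}^{n-1}\langle W_j,U_j\rangle=-\sum_{j=n-s}^{n-1}\langle W_j,U_n-U_j\rangle.\tag{11}$$

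Terms with $j<0$ vanish. For the others, $W_j=QZ_j+Q\Xi_j$ and $3\eta\rho p\le1/(4s)$ give

$$\langle W_j,U_j\rangle\ge I_j-\frac{|U_j|^2}{2s}-s|\Xi_j|^2,$$

$$|\langle W_j,U_n-U_j\rangle|\le\frac{I_j}2+s|\Xi_j|^2+\Big(2h+\frac1{4s}\Big)|U_n-U_j|^2.$$

Sum (11) over $1\le n\le N$. The terms $|U_j|^2/(2s)$ are absorbed by $\sum_n|U_n|^2$. The terms $|U_n-U_j|^2$ total at most $s^3\|D\|^2$. Each index $0\le j\le N-s$ occurs $s$ times, and every $I_j$ is nonnegative. Therefore

$$h\sum_{j\le N-s}I_j\le C(1+hs)^2(\|\Xi\|^2+\|D\|^2).\tag{12}$$

**Step 3: absorption.** By (10) and (12),

$$\|V\|^2\le\|D\|^2+2\sum_{j\le N-s}|Z_j|^2+2\|\Xi\|^2+\sum_{i=1}^s|W_{N-i}|^2\le C(1+hs)^2(R^2+h^4\|V\|^2).$$

The factor $(1+hs)^2h^4=(h^2+h^3s)^2$ is small, so $\|V\|\le C(1+hs)R$. Then (10) gives $\|PV\|\le\|D\|\le CR$.

Finally, replace $\Xi_n$ by zero for $n\ge N$, which changes neither $R$ nor $I_0,\dots,I_{N-1}$. Applying (12) and the bound on $\|D\|$ at horizon $N+s$ controls $\sum_{n<N}I_n$. ∎

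**Proof of Theorem 1.** We use an auxiliary sequence, as in [1, 8]. Let $Y_n$ be the right side of (1), formed from the actual updates $V_n$. Telescoping gives

$$X_n-Y_n=\begin{cases}e_{n-1}-Qe_{n-s-1}+\hat e_{n-s-1}&\text{for (2)},\\ Pe_{n-s-1}-\sum_{i=1}^sQe_{n-s-1-i}&\text{for (3)}.\end{cases}$$

Assumption 3 gives $\|e\|\le\sqrt{1-\delta}\,(\|V\|+\|e\|)$, so $\|e\|\le\gamma\|V\|$. Likewise $\|\hat e\|\le\gamma(1+2\gamma)\|V\|$. In every case $\|X-Y\|\le\Lambda\|V\|$.

Let $X_{n,j}$ be the stack after $j$ local steps of round $n$, and put $\zeta_{n,j}=\Phi^j(X_n)-X_{n,j}$. By Assumption 2, the numbers $b_j=(\mathbb E|\zeta_{n,j}|^2)^{1/2}$ satisfy

$$b_{j+1}^2\le((1+\eta L)b_j+\eta\kappa)^2+\eta^2\sigma^2,\qquad b_0=0.$$

Hence $b_j^2\le C\eta^2(p\sigma^2+p^2\kappa^2)$ for $j\le p$.

Apply Lemma 5 pathwise with $\Xi_n=G(X_n)-G(Y_n)+\zeta_{n,p}$. The third condition of the theorem gives

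$$\|\Xi\|\le2h\Lambda\|V\|+\|\zeta_{\cdot,p}\|\le R/2+\|\zeta_{\cdot,p}\|.$$

Consequently $\mathbb ER^2\le CN\eta^2p^2\mathcal B$ and $\|X-Y\|\le CR/h$.

Let $\bar y_n$ be the average of $Y_n$. The identity $G(PY_n)=V_n-\Xi_n-Z_n$, Lemma 5 and (7) imply

$$\frac1N\sum_{n<N}\mathbb E|\nabla f(\bar y_n)|^2\le C(1+hs)^2\mathcal B.$$

Moreover, $X_{n,j}-Y_n=X_n-Y_n-G_j(X_n)-\zeta_{n,j}$, and $|G_j(X_n)|\le C|V_n-\zeta_{n,p}|$ by (7). Thus

$$\frac1T\sum_{t<T}\mathbb E|\bar x_t-\bar y_{\lfloor t/p\rfloor}|^2\le C(1+hs)^2\mathcal B/L^2.\tag{13}$$

Smoothness now proves (5).

For (6), take $\rho=0$ and let $x_*$ minimize $f$. By (7), $\langle g_j,G_j\rangle\ge0$. By convexity,

$$f(x_j)-f_*\ge f(x)-f_*-|\nabla f(x)||G_j|\ge(1-4h)(f(x)-f_*).$$

Therefore $\langle G(x),x-x_*\rangle\ge\sum_{j<p}\langle g_j,x_j-x_*\rangle\ge\frac12\eta p(f(x)-f_*)$.

Put $\epsilon_n=\frac1K\sum_kf(y_n^k)-f_*$, so that $\epsilon_n\ge\frac\mu2|\bar y_n-x_*|^2$. Averaging over workers gives

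$$\tfrac12\eta p\,\epsilon_n\le|PG(Y_n)|\sqrt{2\epsilon_n/\mu}+I_n,\qquad\text{so}\qquad\epsilon_n\le\frac{C|PG(Y_n)|^2}{\mu\eta^2p^2}+\frac{CI_n}{\eta p}.$$

Sum over $n$, using Lemma 5 and $\|PG(Y)\|\le\|PV\|+\|\Xi\|\le CR$. Conclude with (13) and $f(\bar x_t)-f_*\le2\epsilon_n+L|\bar x_t-\bar y_n|^2$. ∎

## C Proof of Theorem 2

We use the strict discrete-time Kalman–Yakubovich–Popov lemma [14, Theorem 2], which needs no controllability assumption.

> Let $A,B$ be real matrices, where $A$ has no eigenvalue of modulus one. Let $\mathcal M(y,r)$ be a real quadratic form. Suppose its Hermitian extension satisfies $\mathcal M((zI-A)^{-1}Br,r)<0$ for all $|z|=1$ and all complex $r\ne0$. Then some real quadratic form $\Pi$ satisfies $\Pi(Ay+Br)-\Pi(y)>\mathcal M(y,r)$ for all $(y,r)\ne0$.

The next lemma turns instability of a linear model into almost sure divergence of the average model.

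**Lemma 6.** *Let $0<\lambda<1$ and $\frac43\lambda\le\eta L$. Let $\psi:\mathbb C\to\mathbb R$ be $C^1$, with $\nabla\psi(0)=0$ and Hessian within $\lambda/4$ of $\lambda I$ off the origin. Suppose that $|(I-\nabla\psi)^p(u)-qu|\le b|u|$ for all $u$.*

*Fix $\theta\in\mathbb C$ with $|\theta|<1$. Consider the linear system given by (3) on $\mathbb C$, with $\mathcal C(u)=(1-\theta)u$ and $V_n=(1-q)X_n-r_n$. Assume that:*

1. *it has no eigenvalue on the unit circle, and at least one outside;*
2. *on the unit circle, $b$ times the norm of its transfer function from $r$ to $X$ is less than 1.*

*Then, for small $\varepsilon>0$, the loss*

$$f(x)=\eta^{-1}\big[\psi(u)+\tfrac\lambda2w^2-\varepsilon w|x|\big],\qquad x=(u,w)\in\mathbb C\times\mathbb R,$$

*is benign. With $\mathcal C(u,w)=((1-\theta)u,w)$ and nonzero isotropic Gaussian gradient noise, (3) diverges exponentially almost surely from every $x_0$.*

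*Proof.* Constants here may depend on everything except $\varepsilon$, time and the state. The gradient of $w|x|$ is Lipschitz and vanishes at zero. So, for small $\varepsilon$, the curvature of $\eta f$ lies in $[\frac23\lambda,\frac43\lambda]$ and the minimizer is 0.

**Step 1: an increasing quadratic form.** Take as state

$$y_n=\Big(x_0-\sum_{j<n-s}P\mathcal C(\Delta_j),\ \Delta_{n-1},\dots,\Delta_{n-s-1}\Big),$$

and let $\xi_n$ collect the noise of round $n$. Write $Jy_n$ for the $u$-part of $X_n$. Since gradient steps are Lipschitz,

$$y_{n+1}=Ay_n+Br_n+d_n,\qquad|r_n|\le b|Jy_n|,\qquad|d_n|\le C(\varepsilon|y_n|+|\xi_n|).$$

Here $A$ consists of the given linear system and a block for $w$. That block is (1) with multiplier $q_0=(1-\lambda)^p\in(0,1)$. Its nonzero eigenvalues are $q_0$ and the roots of (4) at $q_0$. These roots satisfy $z^{s+1}=q_0z^s+1-q_0$. On the unit circle this forces $z=1$, which does not solve (4). So $A$ has no eigenvalue of modulus one.

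Apply the quoted lemma with $\mathcal M=b^2|Jy|^2-|r|^2$, regarding complex spaces as real. Taking $r=0$ and an unstable eigenvector shows that $\Pi$ is positive somewhere. Because the inequality is strict, for small $\varepsilon$ we obtain

$$\Pi(y_{n+1})\ge\Pi(y_n)+c|y_n|^2-C|\xi_n|^2\ge(1+c')\Pi(y_n)-C|\xi_n|^2.\tag{14}$$

**Step 2: the form becomes large.** Fix $M>0$. Suppose $\Pi(y_n)\le M$ for all $n$. By (14) and the strong law of large numbers, $y_n$ then almost surely visits a fixed ball infinitely often.

Given the past, each $\Delta_n$ has full support, because of the noise in the last local step. As $\mathcal C$ is invertible, every state reaches the nonempty open set $\{\Pi>M\}$ in $s+2$ rounds with positive probability. This probability is lower semicontinuous in the state, so it is bounded below on the ball. By the conditional Borel–Cantelli lemma, $\{\Pi>M\}$ is reached almost surely.

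**Step 3: exponential growth.** Let $n$ be the first time that $\Pi(y_n)>M$. By (14),

$$\Pi(y_{n+j})\ge(1+c')^j\Big(M-C\sum_{i\ge0}(1+c')^{-i-1}|\xi_{n+i}|^2\Big).$$

By Markov's inequality, the bracket exceeds $M/2$ with probability $1-O(1/M)$. Since $M$ is arbitrary, $|y_n|$ grows exponentially almost surely. We also have $|y_n|\le C\max_{j\le n}(|X_j|+|\xi_j|)$, and $|\xi_j|=O(j+1)$ almost surely. So $\max_{j\le n}|X_j|$ grows exponentially.

**Step 4: the average diverges.** Communication preserves the average of $w$, and $\partial_w(w|x|)\ge|x|$. At $t=np$ this gives

$$\bar w_{t+1}-(1-\lambda)\bar w_t\ge\varepsilon|X_n|/\sqrt K-C|\xi_n|.$$

Thus $\max_{t<T}|\bar x_t|$ grows exponentially. By strong convexity, so does $\mathcal E_T$. ∎

**Proof of Theorem 2.** Let $\vartheta=\frac{5\pi}{4(s+1)}$, the central angle of $\Sigma$. Split a round into $k$ blocks of $\ell=\lfloor p/k\rfloor\ge3$ steps, with fewer than $k$ steps left over. Use Lemma 3 with $\epsilon$ defined by $kc_\ell\epsilon^2/m^3=\vartheta$. By (9), each leftover step multiplies $u$ by $\exp(O(1/\ell))$. Hence

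$$(I-\nabla\psi)^p(u)=qu\exp\Big(O\Big(\frac\vartheta m+\frac{k-1}\ell\Big)\Big),\qquad q=e^{-2\pi k/m+(1+i)\vartheta}.$$

We need $\epsilon\le\epsilon_0$, a relative error at most $\vartheta/10$, and $p\lambda=O(s^{-1/3})$. Note that $p\lambda\le4\pi k/m$. There are three cases, with large absolute constants $s_0$ and $p_0$ chosen in that order.

- If $s\ge s_0$, take $k=1$ and $m=\lfloor(0.9\epsilon_0^2/\vartheta)^{1/3}\rfloor$. All three requirements hold.
- If $s<s_0$ and $p\ge p_0$, take a large constant $m$ and $k=\lceil3m^3/\epsilon_0^2\rceil$. Again all three hold.
- If $s<s_0$ and $p<p_0$, a large $C$ forces $\eta L\ge3$. Take instead $f=\frac3{2\eta}|x|^2$. Then $\bar x_{t+1}=-2\bar x_t+\text{noise}$, so $(-2)^{-t}\bar x_t$ converges to a nondegenerate Gaussian. This proves the theorem directly.

In the first two cases, apply Lemma 6 with $\theta=0$ and $b=\vartheta|q|/10$. A large $C$ ensures $\frac43\lambda\le\eta L$.

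Since $\log(1/|q|)\ge\vartheta$, we have $q\in\Sigma$ and $1-|q|\ge\vartheta|q|$. The nonzero eigenvalues are $q$ and the roots of (4), so Lemma 2 gives condition 1.

The transfer function is $1/(z-q)$ on the average and $1/(\Gamma(z)-q)$ on the disagreement. By Lemma 2, $\Gamma(z)\notin\Sigma$ for $|z|=1$. The distance from $q$ to the complement of $\Sigma$ is at least

$$\min\{|q|\sin(\vartheta/5),\ 1-|q|\}\ge\vartheta|q|/6.$$

So the product in condition 2 is at most $0.6$. ∎

## D Proof of Theorem 3

It suffices to treat $s$ larger than a constant depending on $\delta$. For smaller $s$, enlarge $C_\delta$ and take $\mathcal C=I$. Then use Theorem 2 if $p\ge3$, and the quadratic in its proof if $p\le2$.

Put $\tau=\sqrt{1-\delta}$, $H=Ms^{-1/2}$ and $\lambda=H/p$, where $M=M(\delta)$ is chosen below. Terms $o(1)$ refer to $s\to\infty$ and are uniform in $p$.

**Step 1: the loss.** Fix a smooth, compactly supported $\chi:\mathbb C\to\mathbb R$ with $\chi(Z)=\operatorname{Re}Z$ for $|Z|\le2$. For a positive integer $m$ and $(u,b)\in\mathbb C^2$, define

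$$\psi(u,b)=\frac\lambda2(|u|^2+|b|^2)+\frac{\lambda\epsilon}{m^2}|u|^2\chi(Z),\qquad Z=\frac{mb\,e^{-im\arg u}}{|u|}.$$

The last term of $\psi$ is taken to be zero when $u=0$. On the support of $\chi$, the first and second derivatives of $Z$ are $O(m/|u|)$ and $O(m^2/|u|^2)$. Fix a small absolute $\epsilon\in(0,1]$ so that, off the origin, the Hessian of $\psi$ is within $\lambda/4$ of $\lambda I$. Then

$$f(u,b,w)=\eta^{-1}\big[\psi(u,b)+\tfrac\lambda2w^2\big]$$

is benign on $\mathbb C^2\times\mathbb R$ whenever $h\ge2H$. With $\vartheta$ as in Appendix C, let $m$ be an odd integer nearest to $\epsilon H/\vartheta$. Thus $m=(1+o(1))\frac{4\epsilon Hs}{5\pi}\to\infty$.

While $|Z|<2$, a gradient step is

$$u^+=u\Big(1-\lambda-\frac{\lambda\epsilon}{m^2}\operatorname{Re}Z-i\frac{\lambda\epsilon}m\operatorname{Im}Z\Big),\qquad b^+=(1-\lambda)b-\frac{\lambda\epsilon}m|u|e^{im\arg u}.$$

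It changes $Z$ by $O(\lambda)$. Start at $(1,b_0)$ with $b_0=-i/m$. Then $Z=-i+O(H)$ throughout the round, so $G(1,b_0)=(\beta,g)$, where $q=1-\beta$ satisfies

$$\log|q|=-(1+o(1))H,\qquad\arg q=(1+o(1))\vartheta,\qquad|g|=O(H/m).$$

In particular, $q\in\Sigma$ and $\beta=(1+o(1))H$.

**Step 2: the unstable root.** Lemma 2 gives a root $z=|z|e^{i\omega}$ of (4) with $|z|>1$ and $\omega\in(-\pi,\pi]$. It satisfies

$$z^{-s}=1+\frac{z-1}\beta=\frac{z-q}{1-q}.\tag{15}$$

Thus $|e^{i\omega}-q|\le|z-q|<|1-q|$, which forces $0<\omega<2\arg q<3\pi/s$. Also $|z|^s\le|1-q|/(1-|q|)=1+o(1)$.

It follows that $z-1=i\omega+o(1/s)$ and $z^{-s}=1+o(1)$. So $s\omega$ is within $o(1)$ of $0$ or $2\pi$. The first option would give $S(z)=(1+o(1))s$, contradicting $\beta S(z)=-1$. Taking arguments in (15) therefore gives

$$2\pi-s\omega=(1+o(1))\frac{2\pi}{Hs}.$$

For $z_2=|z|e^{im\omega}$, we conclude that

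$$z_2^{-s}=e^{8i\epsilon/5}+o(1),\qquad|1-z_2^{-1}|=(1+o(1))\tfrac85\epsilon H.$$

**Step 3: the compressor.** Define

$$E=\frac g{1-z_2^{-1}}+\frac{b_0z_2}{1-z_2^{-s}}.$$

Then $|E|=O(1/m)$, so $|E/\beta|=O(1/(H^2s))=O(M^{-2})$. The implied constant is absolute once $s$ is large. Choose $M$ so that $|E/\beta|\le\tau/2$, and set

$$\mathcal C(u,b,w)=(u,b,w)-\Big(0,\ E\,|u/\beta|\,e^{im\arg(u/\beta)},\ \frac\tau2|u|\Big).$$

This compressor satisfies Assumption 3 and is exact when $u=0$.

**Step 4: a growing orbit.** Consider first the coordinates $(u,b)$. For $r>0$ and $n\in\mathbb Z$, put

$$x_n^*=r(z^n,b_0z_2^n),\quad v_n^*=r(\beta z^n,gz_2^n),\quad e_n^*=r(0,Ez_2^n),\quad\Delta_n^*=v_n^*+e_{n-1}^*.$$

Gradient steps commute with positive scaling and with $(u,b)\mapsto(zu,z_2b)$. Hence $G(x_n^*)=v_n^*$. The compression error at $\Delta_n^*$ is $e_n^*$. By (4) and the definition of $E$,

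$$x_n^*=-\sum_{i=1}^s(\Delta_{n-i}^*-e_{n-i}^*).\tag{16}$$

Start at $x_0=0$. Suppose that in rounds $0,\dots,s-1$ the noise in the last local step makes the $(u,b)$-parts of $\Delta_n$ equal to $\Delta_n^*$ at worker 1 and $-\Delta_n^*$ at worker 2. Suppose that all other noise vanishes.

Since $m$ is odd, these two workers remain opposite in $(u,b)$, and any others remain at zero in those coordinates. The server's input has $u=b=0$, so it is transmitted exactly. By (2), (16) and induction, worker 1 starts every round $n\ge s$ at $x_n^*$.

The average compression error in the $w$-coordinate is $\bar e_n=\tau r|\beta||z|^n/K$ for $n\ge0$. Therefore

$$\bar w_{(n+1)p}=(1-\lambda)^p\bar w_{np}+\bar e_n-\bar e_{n-1}\ge\bar e_n-\bar e_{n-1},$$

which grows exponentially.

**Step 5: the oracle.** Only finitely many nonzero noise vectors are required, and they are proportional to $r$. Let $\xi$ be uniform on a finite set consisting of these vectors, their negatives and zero. Use the sample loss $f(x)+\chi_0(x)\langle\xi,x\rangle$, where $\chi_0$ is smooth, compactly supported, and equal to 1 on the unit ball.

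For small $r$, the variance is at most $\sigma^2$, and the first $s$ rounds stay in the unit ball. The server's accumulated $w$-coordinate also grows without bound, so we may check the remaining workers as follows. Workers 1 and 2 eventually leave the support of $\chi_0$ permanently, because their $u$-coordinates grow.

If $K>2$, multiply $\chi_0$ by a smooth function of $u$ that vanishes near $u=0$, and handle the first round by a separate bump, as described next. On the orbit, $\bar w$ first changes at the end of round 0, and an inactive worker remains at the origin until the first server message arrives. Its $w$-coordinate then solves

$$w_n+\beta_0\sum_{i=1}^sw_{n-i}=\hat w_n,\qquad\beta_0=1-(1-\lambda)^p,$$

where $\hat w_n$ is the server's coordinate. To make this worker's noise irrelevant without tracking $w_n$, start the whole run at $x_0=(0,0,w_0)$ with $0<w_0<r$, and place the bump only at the point $(0,0,(1-\lambda)^{p-1}w_0)$ queried in the last step of round 0. More precisely, use an oracle that adds $\xi$ at this point and at the finitely many other points where noise is required, and is exact elsewhere. This oracle satisfies Assumption 2.

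The $w$-dynamics are linear, and their homogeneous part is a contraction in the long run: its eigenvalues are $q_0=1-\beta_0$, zero, and the roots of (4) at $q_0$. These roots lie inside the unit circle, since $|z^s(z-q_0)|=1-q_0$ is impossible for $|z|\ge1$, $z\ne1$. Thus the $w$-coordinate of a query at time $t$ has the form $A_tw_0+B_t$, with $A_t\to0$ and with $A_t,B_t$ independent of $w_0$. For all large $t$, it equals $(1-\lambda)^{p-1}w_0$ for at most one value of $w_0$. Choose $w_0$ outside this countable set.

The other required noise points have $u\ne0$, because $\sum_{j<n}z^j\ne0$. So inactive workers never query them, and workers 1 and 2 query them only finitely often. The lower bound on $\bar w$ in Step 4 remains valid, since $w_0>0$.

In both cases the orbit prescribes the outcomes of only finitely many samples. It therefore occurs with positive probability. ∎

## E Proof of Theorem 4

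Let $\tau=\min\{\sqrt{1-\delta},1/2\}$. As in Appendix D, we may assume $s\ge8/\tau$. Put $\beta=4/(\tau s)\le1/2$ and $q=1-\beta$. Take $\psi(u)=\frac\lambda2|u|^2$ with $(1-\lambda)^p=q$. Since $p\lambda\le2\beta$, the condition $h\ge11/(\tau s)$ ensures $\frac43\lambda\le\eta L$.

We apply Lemma 6 with $b=0$. It remains to find $\theta$ with $|\theta|<\tau$ that satisfies condition 1.

The disagreement has characteristic equation

$$\theta=\mathcal P(z),\qquad\mathcal P(z)=z^{s+1}(1+\beta S(z))=z^{s+1}\frac{\Gamma(z)-q}{\Gamma(z)-1}.$$

By (8) and the intermediate value theorem, some $\phi\in(0,\frac\pi{s+1})$ has $\Gamma(e^{2i\phi})=qe^{i\phi}$. Hence $|\mathcal P(e^{2i\phi})|\le\phi/\beta<\tau$.

The polynomial $\mathcal P$ is an open map, and its image of the unit circle has empty interior. We can therefore choose $z$ near $e^{2i\phi}$, with $|z|>1$, such that $\theta=\mathcal P(z)$ avoids that image and $|\theta|<\tau$. This gives an unstable eigenvalue, and no disagreement eigenvalue on the unit circle.

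The average has characteristic equation

$$z-1+\beta=\theta z^{-s}(1+\beta-z^{-1}).$$

On $|z|=1$, the left side has squared modulus $\beta^2+(1-\beta)|z-1|^2$. The right side has squared modulus at most $\frac14[\beta^2+(1+\beta)|z-1|^2]$, which is strictly smaller. So the average has no eigenvalue on the unit circle either. ∎

## F Proof of Theorem 5

Let $\nu=4/(\eta sp)\le\rho/4$. Let $g$ be even, with $g'(u)=-\min\{u,1,(15-u)_+\}$ for $u\ge0$. Let $\chi$ be even and $C^{1,1}$, equal to 0 on $[0,1]$ and to $1/4$ on $[2,\infty)$, with $|\chi'|\le1/2$ and $|\chi''|\le1$. Two quadratic pieces on $[1,2]$ achieve this. Set

$$f(u,w)=\nu\,[\,g(u)-\cos(w-\chi(u))\,].$$

This loss is bounded and $4\nu$-smooth, and its gradient is bounded. For $0\le u\le14$,

$$\tfrac\nu2\min\{u,1\}\le-\partial_uf\le\tfrac32\nu.\tag{17}$$

Suppose the first stochastic step moves the workers to $(\pm r,0)$, with $0<r\le1$, and that there is no later noise. By symmetry they remain at points $(\pm u,w)$.

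Let $u_n$ be the nonnegative coordinate at the start of round $n$, and let $d_n$ be its increase during the local steps of that round. By (1), $u_n=\sum_{i=1}^sd_{n-i}$. Induction using (17) shows that at all times

$$0\le u\le r+\tfrac32(s+1)p\eta\nu\le13,\qquad d_n\ge\tfrac2s\min\{u_n,1\}.$$

So $u_n>0$ for $n\ge1$, and $u_n\ge2\min\{1,u_{n-1},\dots,u_{n-s}\}$ for $n>s$. Hence $u\ge2$ from some time on.

After that time, $w_{t+1}=w_t-\eta\nu\sin(w_t-\frac14)$ and $|\nabla f(\bar x_t)|=\nu|\sin w_t|$. If $\sin w_t=0$, then $0<|w_{t+1}-w_t|<1$, so $\sin w_{t+1}\ne0$. By periodicity and compactness,

$$\sin^2w_t+\sin^2w_{t+1}\ge c_1>0,$$

where $c_1$ does not depend on $r$. Thus $\liminf_T\mathcal E_T\ge\nu^2c_1/2$ on this trajectory.

Finally, use the sample losses $f\pm(r/\eta)\,u\,\chi_0(x/r')$ with equal probabilities. Here $\chi_0$ is a smooth cutoff, supported in the unit ball and equal to 1 near zero. The variance is $O(r^2/\eta^2)$ for every $r'>0$, so it is at most $\sigma^2$ for small $r$. Choose $r'$ below the positive infimum of $u$ over times $t\ge1$ on the trajectory above.

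With probability $1/2$ the workers draw opposite signs at the first step, and they then follow that trajectory. So $c_0=\nu^2c_1/4$ works. ∎
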